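\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite,url}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{{\mbox{\,$\blacksquare$}\par\medskip}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}

\allowdisplaybreaks

\title{The Cost of Collusion in \\ One-Round Private Set Union}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\vspace*{-1.5cm}

\begin{abstract}
We consider the private set union (PSU) step of federated submodel learning when the server colludes with clients. Each of $C$ clients holds a subset of $K$ indices and a pre-distributed key, and sends one message to a single server. The server must decide each index with error probability at most $2^{-\lambda}$. Together with any $T$ clients, it must learn only the union of the other clients' sets. Without collusion, about $\log C$ bits per client per index give zero error and perfect privacy. For secure summation, collusion does not increase the upload at all. We show that for PSU it does. Every scheme with statistical leakage at most $1/100$ uploads at least $\frac{K}{2}\lfloor\min\{\lambda-5,\sqrt{T/(512K)}\}\rfloor$ bits per client on average, whatever its keys, encoders and decoder are. If $\lambda\to\infty$, the leakage vanishes and $T/(K\lambda^2)\to\infty$, we determine the optimal upload to be $(1+o(1))K\lambda$. For one index, zero error and a constant fraction of colluders, the total upload is $\Omega(C^{3/2})$, against $(1+o(1))C\log C$ without collusion. We also construct a zero-error, perfectly private scheme with $O(T\log^2(4C/T))$ bits per client per index. At zero error and perfect privacy, we show that $\Omega(T)$ bits per index are necessary for schemes that add one group element per index, and that $\log(T+2)$ bits per index are necessary for all schemes and all $K$. For unrestricted zero-error schemes with one index, a gap between $\sqrt{T}$ and $T$ remains.
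\end{abstract}

\section{Introduction}
In federated submodel learning (FSL), a model is split into $K$ submodels, and each client trains only those that are relevant to its local data \cite{FSL}. A round begins with the server finding out which submodels are needed by at least one of the $C$ clients. A client's choice of submodels reflects its data, so the server should learn the union of the clients' index sets and nothing more. This is the multi-party private set union (PSU) problem.

Wang and Ulukus \cite{WU} give an information theoretic solution, building on a scheme for multi-party private set intersection \cite{MPPSI}. For each index, a client adds a zero-sum mask to its incidence bit and scales the result by a secret nonzero multiplier that all clients share. Over a prime field with more than $C$ elements, the messages sum to zero exactly when no client holds the index. The union is thus found without error at a cost of about $\log C$ bits per client per index.\footnote{We take an independent multiplier for each index. With one multiplier for all indices, the server can compute the ratios of the counts. The change does not affect the upload.} The multiplier must stay hidden from the server: a single client that discloses it reveals how many clients want each submodel. Colluding databases and colluding clients are both listed as open issues in \cite{WU}.

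Protection against collusion is a standard requirement in the other half of an FSL round, the secure aggregation of the updates \cite{SecAgg}. There it costs no upload. With suitable keys, one transmitted symbol per input symbol suffices for any number of colluders \cite{ZS}. The known one-round PSU schemes that resist collusion are more expensive. One encodes each held index by a random string, and needs $\lambda$ bits per index for error probability $2^{-\lambda}$ \cite{Prio,HIKR}. Another uses linearly independent vectors, and needs order $C$ bits per index for zero error \cite{NIMPC}. It is natural to ask whether a scheme can have the logarithmic cost of \cite{WU} together with the collusion resistance of secure aggregation.

The existing converse results do not rule this out. For $K=1$, PSU without collusion is the OR function in the private simultaneous messages model of Feige, Kilian and Naor \cite{FKN}, where the $\log C$ scheme originates; see also \cite{Ishai}. Two clients need $\log 3$ bits each \cite{DPP}. The general lower bound method of \cite{BHILM} gives only a constant number of bits per client for OR. Recently, Holmgren and Wu \cite{HW} showed that a constant does not suffice, and Ball, Crawford-Kahrl, Podolskii and Prior \cite{BCPP} showed that the optimal total length with perfect security is $(1+o(1))C\log C$. The model with collusion is called non-interactive secure multiparty computation \cite{NIMPC,BKR}. The lower bound of \cite{YO} for this model counts the functions in a hidden family, and says nothing about a single public function. To our knowledge, no lower bound above $\log C$ bits per client was known for OR, for any number of colluders.

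In this paper, we show that no such scheme exists. With $T$ colluders and small constant leakage, a client must upload order $\min\{K\lambda,\sqrt{KT}\}$ bits on average, provided that $\lambda$ and $T/K$ exceed absolute constants. For one index, zero error and $T=\Omega(C)$, this is exponentially larger than the cost without collusion. When $T\gg K\lambda^2$ and the error and leakage vanish, our converse matches the random string scheme, including its leading constant. The converse allows arbitrary correlated keys of any size, non-linear encoders and decoders, and variable-length messages.

The proof turns a PSU scheme into a way of storing information in one client's message. Privacy implies that a message sent on a nonempty set looks like a message sent on the empty set. We can therefore pick a hidden subset of clients, treat their nonempty-set messages as if they were empty-set messages, and sample one more message that completes a transcript for the empty union. Privacy against colluders and reliability together imply that the hidden subset can be approximately recovered from this one message. Hence, the message must be long.

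We complement the converse with a zero-error, perfectly private scheme whose cost is nearly linear in $T$. We show that its cost is optimal up to logarithmic factors among additive schemes, the class to which the scheme described above belongs. We also prove a weaker converse that holds for every $K$. Two cases are not settled: the exact exponent of $T$ for unrestricted zero-error schemes, and the cost per index when $K$ is large compared to $T$.

\section{Problem Formulation} \label{sec:problem}
We write $[n]=\{1,\dots,n\}$. Logarithms are to base $2$, and $h$ is the binary entropy function. All random variables take finitely many values. We write $X\approx_\delta Y$ if the total variation distance $\TV$ between the distributions of $X$ and $Y$ is at most $\delta$. A set in a subscript denotes a tuple, e.g., $Z_{\cT}=(Z_i)_{i\in\cT}$.

\subsection{PSU with Colluding Clients}
There are one server and $C$ clients. Client $i$ holds an arbitrary set $\Gamma_i\subseteq[K]$. Before the sets are known, keys $(Z_0,Z_1,\dots,Z_C)$ are drawn from an arbitrary joint distribution. The server gets $Z_0$ and client $i$ gets $Z_i$. Any local randomness is part of the keys. Client $i$ sends one message $A_i(\Gamma_i)$, which is a function of $\Gamma_i$ and $Z_i$. The server computes a set $\hat\Gamma$ from $Z_0$ and the $C$ messages. We extend its decoder arbitrarily to message tuples that never occur.

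For all sets $\Gamma_1,\dots,\Gamma_C$, with union $\Gamma$, we require
\begin{align}
\text{[PSU reliability]} \quad \Pr\big[\mathbf{1}\{k\in\hat\Gamma\}\neq\mathbf{1}\{k\in\Gamma\}\big]\le\epsilon, \quad \forall k\in[K] \label{reliability}
\end{align}
where $0\le\epsilon\le 1/2$.\footnote{This is weaker than requiring $\hat\Gamma=\Gamma$ with probability $1-\epsilon$, so our converses also hold under that requirement.} We put $\lambda=\log(1/\epsilon)$, with $\lambda=\infty$ for zero error.

The server may obtain the keys of a set $\cT$ of at most $T$ clients, where $1\le T\le C-2$. It can then compute their messages for the empty set, and so it unavoidably learns the union of the other clients' sets. It should learn nothing else. For all $|\cT|\le T$, and all sets with $\bigcup_{i\notin\cT}\Gamma_i=\bigcup_{i\notin\cT}\Gamma_i'$, we require
\begin{align}
\text{[PSU $T$-privacy]} \quad \big(Z_0,Z_{\cT},(A_i(\Gamma_i))_{i\notin\cT}\big)\approx_\delta\big(Z_0,Z_{\cT},(A_i(\Gamma_i'))_{i\notin\cT}\big) \label{privacy}
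\end{align}
We call $\delta$ the leakage. The case $\delta=0$ is perfect privacy.

A valid scheme is one that satisfies \eqref{reliability} and \eqref{privacy}. Its upload cost per client is
\begin{align}
\ell=\frac1C\sum_{i\in[C]}\ \max_{\Lambda\subseteq[K]}H\big(A_i(\Lambda)\big)
\end{align}
A lower bound on $\ell$ is also a lower bound on the length of fixed-length messages, and on the expected length of prefix-free messages. We denote by $\ell^*$ the infimum of $\ell$ over all valid schemes with the given $C,K,T,\epsilon,\delta$.

\subsection{Additive Schemes} \label{sec:additive}
A scheme is \emph{additive} if it has the following form. Each index $k$ has a finite abelian group $G_k$. The key of client $i$ determines a mask $u_{i,k}\in G_k$ and an increment $g_{i,k}\in G_k$, where $\sum_i u_{i,k}=0$. Client $i$ sends
\begin{align}
A_i(\Gamma_i)=\big(u_{i,k}+\mathbf{1}\{k\in\Gamma_i\}\,g_{i,k}\big)_{k\in[K]} \label{additive}
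\end{align}
The server puts $k$ in $\hat\Gamma$ if the $k$th entries have a nonzero sum. When $k$ is fixed, we drop it from the notation and write $g(S)=\sum_{i\in S}g_i$ for a set $S$ of clients.

\section{Main Results}
Our main result is a converse for arbitrary schemes. Its proof is given in Section~\ref{sec:converse}.

\begin{theorem} \label{thm:main}
Consider any valid scheme with upload cost $\ell$. Let $d$ be a positive integer with $Kd\le T/2$, and let $\eta=4\delta+2^d\epsilon+\sqrt{d\ell/T}$. If $\eta\le 1/2$, then
\begin{align}
\ell\ge Kd\,\big(1-h(\eta)\big) \label{master}
\end{align}
Consequently, whenever $\delta\le 1/100$,
\begin{align}
\ell^*\ge\frac K2\left\lfloor\min\left\{\lambda-5,\ \sqrt{\frac{T}{512K}}\right\}\right\rfloor \label{explicit}
\end{align}
\end{theorem}

The next theorem gives achievable costs. Its proof is given in Section~\ref{sec:scheme}.

\begin{theorem} \label{thm:scheme}
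There are perfectly private additive schemes which show that
\begin{align}
\ell^*\le K\min\Big\{\lceil\lambda\rceil,\ C,\ 32T\big\lceil\log(4C/T)\big\rceil^2\Big\} \label{upper}
\end{align}
The second and third terms are achieved with zero error.
\end{theorem}

The two bounds meet when there are many colluders.

\begin{corollary} \label{cor:exact}
Along any sequence of parameters with $\lambda\to\infty$, $\delta\to0$ and $T/(K\lambda^2)\to\infty$,
\begin{align}
\ell^*=(1+o(1))\,K\lambda
\end{align}
\end{corollary}

\begin{Proof}
The upper bound is \eqref{upper}. For the lower bound, take $d=\lfloor\lambda-\log\lambda\rfloor$, so that eventually $Kd\le T/2$. A scheme with $\ell\le K\lambda$ has $\eta\le 4\delta+1/\lambda+\sqrt{K\lambda^2/T}\to0$. Then \eqref{master} gives $\ell\ge(1-o(1))K\lambda$.
\end{Proof}

The last two theorems address cases in which \eqref{explicit} and \eqref{upper} are far apart. Their proofs are given in Section~\ref{sec:further}.

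\begin{theorem} \label{thm:additive}
In every valid additive scheme with $\delta\le1/100$,
\begin{align}
\log|G_k|\ge\frac1{28}\left\lfloor\frac{\min\{T,\lambda-4\}}{2}\right\rfloor, \quad \forall k\in[K]
\end{align}
\end{theorem}

\begin{theorem} \label{thm:allK}
With perfect privacy, for every $K$,
\begin{align}
\ell^*\ge K\big(\log(T+2)-(T+1)h(\epsilon)\big)
\end{align}
\end{theorem}

\begin{remark}
For $K=1$ and $\epsilon=0$, \eqref{explicit} gives $\Omega(\sqrt T)$ bits per client. Thus, computing the OR of $C$ bits against a constant fraction of colluders takes $\Omega(C^{3/2})$ bits in total, while the optimum without collusion is $(1+o(1))C\log C$ \cite{BCPP}. Likewise, a zero-error scheme with $O(\log C)$ bits per client tolerates only $O(\log^2C)$ colluders. By complementing the sets, all our results also hold for set intersection and for the AND function.
\end{remark}

\begin{remark}
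The first term in \eqref{upper} is the known scheme of \cite{Prio,HIKR}, and the second follows the idea of the indicator function protocol of \cite{NIMPC}. We have not seen the third before. By Theorem~\ref{thm:additive}, for large $T$ and $\lambda$ the bound \eqref{upper} is optimal among additive schemes up to a factor $O(\log^2(4C/T))$. In particular, for $T=\Omega(C)$, zero-error additive schemes need $\Theta(C)$ bits per client per index.
\end{remark}

\begin{remark}
Theorem~\ref{thm:allK} covers the usual capacity regime, in which $K\to\infty$ and $\epsilon\to0$ for fixed $C$ and $T$. A perfectly private scheme then handles at most $1/\log(T+2)$ indices per bit uploaded by a client. This rate tends to zero with $T$, whereas the rate of secure summation is $1$ for every $T$ \cite{ZS}.
\end{remark}

\begin{remark}
In our model, one party receives all messages in a single round. This corresponds to the one-database leader in \cite[Example~3]{WU}, or to databases that pool what they receive. The converses do not cover schemes that rely on non-colluding databases or on further rounds.
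\end{remark}

\section{Examples} \label{sec:examples}
In this section, we give three examples with $K=1$. They show why a common multiplier fails, how it can be replaced, and how the converse works on a linear scheme.

\begin{example}
\textbf{Three clients; common multiplier:} Let $G=\F_5$ and $g_1=g_2=g_3=c$, where $c$ is uniform on the nonzero elements. If exactly the clients in $S$ hold the index, the server obtains $|S|c$. This is uniform on the nonzero elements for every nonempty $S$. However, with the key of client~$1$, the server can divide by $c$ and distinguish $S=\{2\}$ from $S=\{2,3\}$.
\end{example}

\begin{example}
\textbf{Three clients; one colluder:} Let $(g_1,g_2,g_3)$ be a uniform basis of $\F_2^3$. The sum $g(S)$ is nonzero for every nonempty $S$, so there is no error. Given $g_1$, each of $g_2$, $g_3$ and $g_2+g_3$ is uniform on the six vectors outside $\{0,g_1\}$. Thus, the scheme is perfectly private for $T=1$.
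\end{example}

\begin{example} \label{ex:converse}
\textbf{Storing $d$ bits in one message:} Let the $g_i$ be independent and uniform in $\F_2^m$, so that $\epsilon=2^{-m}$. Fix a client $\star$ and a set $J$ of $d$ other clients. For a subset $w\subseteq J$, form the message $\sigma=u_\star+g(J\setminus w)$. Someone who knows all keys can test a guess $v\subseteq J$ as follows. Use $\sigma$ for client $\star$, use $u_i+g_i$ for $i\in J\setminus v$, and use $u_i$ for all other clients. These messages sum to $g(v\triangle w)$. The sum is zero for $v=w$, and is zero with probability $\epsilon$ for each other $v$. Hence, $\sigma$ reveals the $d$ bits of $w$ when $2^d\epsilon$ is small.
\end{example}

A general scheme has no group structure. In the next section, we produce $\sigma$ by sampling from a conditional distribution, and we analyze the tests using only \eqref{reliability} and \eqref{privacy}.

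\section{General Converse} \label{sec:converse}
In this section, we prove Theorem~\ref{thm:main}. We store $Kd$ uniform bits in one message, and show that each bit can be recovered with error probability at most $\eta$.

\subsection{Two Lemmas}
The first lemma is the standard conditioning argument of \cite{Montanari,RT}.

\begin{lemma} \label{lem:pin}
Let $Y$ and $F$ be functions of the keys, and let $\cQ$ be a set of at least $\tau-1+r$ clients. Draw $t$ uniformly from $\{0,\dots,\tau-1\}$, and then draw disjoint sets $\cP,D\subseteq\cQ$ of sizes $t$ and $r$ uniformly. Averaging over these choices,
\begin{align}
\E\, I(Y;Z_D\mid F,Z_{\cP})\le\frac{r}{\tau}H(Y)
\end{align}
\end{lemma}

\begin{Proof}
Let $f(t)\in[0,H(Y)]$ be the average of $H(Y\mid F,Z_{\cP})$ over the $t$-subsets $\cP$ of $\cQ$. The left-hand side is $\frac1\tau\sum_{t=0}^{\tau-1}(f(t)-f(t+r))$. The sum equals $\sum_{t=0}^{r-1}(f(t)-f(t+\tau))$, which is at most $rH(Y)$.
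\end{Proof}

\begin{lemma} \label{lem:glue}
If $(X,N)\approx_\alpha(X',N')$ and $(N,Y)\approx_\beta(N',Y')$, then $(X,N,Y)\approx_\gamma(X',N',Y')$, where
\begin{align}
\gamma=\alpha+2\beta+\sqrt{I(X;Y\mid N)/2}+\sqrt{I(X';Y'\mid N')/2}
\end{align}
\end{lemma}

\begin{Proof}
Let $P$ and $P'$ be the two joint distributions, with conditional distributions defined arbitrarily on null events. By Pinsker's inequality, the two square roots bound $\TV(P,P_{XN}P_{Y|N})$ and $\TV(P',P'_{XN}P'_{Y|N})$. Next, $\TV(P_{XN}P_{Y|N},P'_{XN}P_{Y|N})\le\alpha$. Finally,
\begin{align}
\TV(P'_{XN}P_{Y|N},P'_{XN}P'_{Y|N})&=\TV(P'_{N}P_{Y|N},P'_{NY}) \notag\\
&\le\TV(P'_N,P_N)+\TV(P_{NY},P'_{NY})\le2\beta
\end{align}
The triangle inequality completes the proof.
\end{Proof}

\subsection{Roles of the Clients}
Let $\tau=\lceil T/2\rceil$, and draw $t$ uniformly from $\{0,\dots,\tau-1\}$. Since $Kd\le T/2$, we have
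\begin{align}
t+Kd\le\tau-1+Kd\le T \label{budget}
\end{align}
Let $J=[K]\times[d]$ be a set of positions, divided into blocks $B_k=\{k\}\times[d]$. Uniformly at random, and independently of the keys, assign distinct clients to the following roles: one target client $\star$, one client for each position in $J$, and a pool $\cP$ of $t$ clients. Let $\cO$ be the set of remaining clients. We fix the roles until Section~\ref{sec:average}, and identify each position with its client.

Put $a_\star=A_\star(\emptyset)$. For $i\in B_k$, put $a_i=A_i(\emptyset)$ and $b_i=A_i(\{k\})$. For $S\subseteq J$, let $e^S$ be the tuple indexed by $J$ whose $i$th entry is $b_i$ if $i\in S$, and $a_i$ otherwise. For $\Lambda\subseteq[K]$, put
\begin{align}
R^\Lambda=\big(Z_0,Z_{\cP},(A_i(\Lambda))_{i\in\cO}\big)
\end{align}
We abbreviate $R=R^\emptyset$ and $R^k=R^{\{k\}}$.

We use privacy in two ways. First, for all $S,S'\subseteq J$, $L\subseteq S\cap S'$ and $\Lambda,\Lambda'\subseteq[K]$,
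\begin{align}
(R^\Lambda,a_L,e^S)\approx_\delta(R^{\Lambda'},a_L,e^{S'}) \label{P1}
\end{align}
To see this, apply \eqref{privacy} with $\cT=\cP\cup L$, and give client $\star$ the set $[K]$ on both sides. The union outside $\cT$ is then $[K]$ on both sides. Discard the message of $\star$, and compute $a_i$ and $b_i$ from $Z_i$ for $i\in L$.

Second, for all $w\subseteq J$ and $j\in w\cap B_k$,
\begin{align}
(a_\star,R,a_{w\setminus j},e^w)\approx_\delta(a_\star,R^k,a_{w\setminus j},e^{w\cup B_k}) \label{P2}
\end{align}
Here we apply \eqref{privacy} with $\cT=\cP\cup\{\star\}\cup(w\setminus j)$. On both sides, client $j$ holds $\{k\}$, and every other client outside $\cT$ holds $\emptyset$ or $\{k\}$. By \eqref{budget}, both coalitions have at most $T$ members.

\subsection{Storing and Recovering a Subset}
\paragraph{Encoding:} Let $w\subseteq J$. Let $\kappa_w$ be the conditional distribution of $a_\star$ given $(R,a_w,e^w)$, defined arbitrarily on null events. We apply $\kappa_w$ to a different argument. For $\Lambda\subseteq[K]$, using fresh randomness, draw
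\begin{align}
\sigma^\Lambda\sim\kappa_w(\,\cdot\mid R^\Lambda,a_w,e^J)
\end{align}
Thus, for $i\notin w$, the message $b_i$ is supplied in place of $a_i$. By \eqref{P1} with $L=w$,
\begin{align}
(\sigma^\Lambda,R^\Lambda,a_w,e^J)\approx_\delta(a_\star,R,a_w,e^w) \label{sample}
\end{align}
The encoding of $w$ is $\sigma=\sigma^\emptyset$. The variable $\sigma^k=\sigma^{\{k\}}$ is used only in the analysis.

\paragraph{Decoding:} We recover $w$ from $\sigma$, the roles and the keys. For $k\in[K]$ and $v\subseteq B_k$, \emph{test $(k,v)$} runs the server's decoder with key $Z_0$ on the following messages: $\sigma$ for client $\star$, the tuple $e^{J\setminus v}$ for the clients in $J$, and $A_i(\emptyset)$ for the clients in $\cP\cup\cO$. The test is \emph{negative} if the output does not contain $k$. For $j\in B_k$, we declare $j\notin w$ if some test $(k,v)$ with $v\subseteq B_k\setminus j$ is negative. Otherwise, we declare $j\in w$.

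Test $(k,v)$ is a fixed function of $(\sigma,R,a_v,e^J)$. It computes the messages of $\cP$ from $Z_{\cP}$, reads the messages of $\cO$ from $R$, and overwrites the entries of $e^J$ in $v$ by $a_v$. Below, we evaluate the same function on other tuples of the same format.

\paragraph{Error for $j\in B_k\setminus w$:} Take $v=w\cap B_k$, which does not contain $j$. Test $(k,v)$ is a function of the left-hand side of \eqref{sample} with $\Lambda=\emptyset$. On the right-hand side of \eqref{sample}, it runs the decoder on $e^{w\setminus B_k}$ and on the empty-set messages of all clients outside $J$. This is an actual execution of the scheme in which no client holds $k$. By \eqref{reliability}, it is negative with probability at least $1-\epsilon$. Hence,
\begin{align}
\Pr[\text{error at } j]\le\epsilon+\delta \label{err0}
\end{align}

\paragraph{Error for $j\in B_k\cap w$:} Let $D=B_k\setminus w$. The decision at $j$ is a function of the tuple $(\sigma,R,a_{w\setminus j},e^J,a_D)$. By \eqref{P1} with $L=S=S'=J$, replacing $(\sigma,R)$ by $(\sigma^k,R^k)$ changes the distribution of this tuple by at most $\delta$. Put
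\begin{align}
N=(R^k,a_{w\setminus j},e^J), \qquad N'=(R^k,a_{w\setminus j},e^{w\cup B_k})
\end{align}
We compare $(\sigma^k,N,a_D)$ with $(a_\star,N',a_D)$. Dropping $a_j$ from \eqref{sample} and then applying \eqref{P2} gives
\begin{align}
(\sigma^k,N)\approx_{2\delta}(a_\star,N') \label{marg1}
\end{align}
Applying \eqref{P1} with $L=(w\setminus j)\cup D$ gives
\begin{align}
(N,a_D)\approx_\delta(N',a_D) \label{marg2}
\end{align}
Since $\sigma^k$ is drawn from $(a_j,N)$ with fresh randomness, $I(\sigma^k;a_D\mid N)\le I(a_j;a_D\mid N)$.

On $(a_\star,N',a_D)$, test $(k,v)$ runs the decoder on $a_\star$, on $e^{(w\cup B_k)\setminus v}$, on the empty-set messages of $\cP$, and on the messages of $\cO$ for the set $\{k\}$. For $v\subseteq B_k\setminus j$, this is an actual execution in which client $j$ holds $k$. By \eqref{reliability} and a union bound, the probability that one of these $2^{d-1}$ tests is negative is at most $2^{d-1}\epsilon$. Lemma~\ref{lem:glue}, with \eqref{marg1} and \eqref{marg2}, now yields
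\begin{align}
\Pr[\text{error at } j]\le 2^{d-1}\epsilon+5\delta+\sqrt{I(a_j;a_D\mid N)/2}+\sqrt{I(a_\star;a_D\mid N')/2} \label{err1}
\end{align}

\subsection{Averaging over the Roles} \label{sec:average}
We now bound the two mutual informations in \eqref{err1}. Fix $w$ and $j$ as positions. Condition on the identity of $\star$ and on the clients in the positions $J\setminus D$, and let $\cQ$ be the set of all other clients. By \eqref{budget}, $|\cQ|=C-1-Kd+|D|\ge\tau-1+|D|$. The pool $\cP$ and the set of clients in the positions $D$ are then distributed as in Lemma~\ref{lem:pin}, with $r=|D|\le d$.

Both $N$ and $N'$ contain $A_i(\{k\})$ for every $i\in D\cup\cO$. For $i\in\cP$, this message is a function of $Z_i$. Hence, conditioning on $N$ is the same as conditioning on $(F,Z_{\cP})$, where
\begin{align}
F=\big(Z_0,\ a_{w\setminus j},\ (e^J_i)_{i\in J\setminus D},\ (A_i(\{k\}))_{i\in\cQ}\big)
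\end{align}
The variable $F$ does not depend on how $\cQ$ is split into $\cP$, $D$ and $\cO$. The same holds for $N'$, with $e^{w\cup B_k}$ in place of $e^J$.

We apply Lemma~\ref{lem:pin} with $Y=a_j$ and with $Y=a_\star$, noting that $a_D$ is a function of $Z_D$. Then we remove the conditioning. Each of the clients in the roles $j$ and $\star$ is uniform on $[C]$, so $\E\,H(a_j)$ and $\E\,H(a_\star)$ are at most $\ell$. Thus, each mutual information in \eqref{err1} has average at most $d\ell/\tau\le2d\ell/T$. By concavity, each square root has average at most $\sqrt{d\ell/T}$.

Let $w=W$ be a uniform subset of $J$, independent of the roles and the keys. Each position lies in $W$ with probability $1/2$. By \eqref{err0} and \eqref{err1}, its overall error probability is at most
\begin{align}
\tfrac12(\epsilon+\delta)+\tfrac12\Big(2^{d-1}\epsilon+5\delta+2\sqrt{d\ell/T}\Big)\le\eta-\delta
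\end{align}

For fixed roles and fixed $w$, \eqref{sample} shows that $\sigma\approx_\delta a_\star$. We can therefore pass $\sigma$ through a channel whose output $\sigma^*$ has exactly the distribution of $a_\star$, and differs from $\sigma$ with probability at most $\delta$. Decoding from $\sigma^*$ recovers each bit of $W$ with error probability at most $\eta\le1/2$. By Fano's inequality,
\begin{align}
\ell\ge H(\sigma^*\mid\text{roles})\ge I(W;\sigma^*\mid\text{roles},\text{keys})\ge Kd-Kd\,h(\eta)
\end{align}
This proves \eqref{master}.

To prove \eqref{explicit}, let $d$ be the integer part that appears in it. We may assume that $d\ge1$. Then $Kd\le Kd^2\le T/512$ and $2^d\epsilon\le1/32$. Suppose that a valid scheme has $\ell<Kd/2$. Then $d\ell/T<1/1024$, so $\eta\le0.04+1/32+1/32=0.1025$ and $h(\eta)<1/2$. This contradicts \eqref{master}, and completes the proof of Theorem~\ref{thm:main}.

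\section{General Achievable Scheme} \label{sec:scheme}
In this section, we prove Theorem~\ref{thm:scheme}. We use \eqref{additive} with $G_k=\F_p^m$, an empty server key, and independent keys for different indices. It therefore suffices to consider one index. The masks are uniform subject to $\sum_iu_i=0$, and are independent of the increments.

Let $S$ be the set of clients outside $\cT$ that hold the index. Given all increments and $u_{\cT}$, the messages of the clients outside $\cT$ are uniform subject to their sum being $g(S)-\sum_{i\in\cT}u_i$. Hence, the scheme is perfectly private if, for every $|\cT|\le T$,
\begin{align}
\big(g_{\cT},\,g(S)\big)\ \text{ has the same distribution for all nonempty } S\subseteq[C]\setminus\cT \label{samelaw}
\end{align}
An error occurs only if the increments of a nonempty set of clients sum to zero.

For the first term of \eqref{upper}, take $p=2$, $m=\lceil\lambda\rceil$ and independent uniform increments. Then $g(S)$ is uniform and independent of $g_{\cT}$. Thus, \eqref{samelaw} holds, and the error probability is at most $2^{-m}\le\epsilon$.

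\subsection{Zero-Error Schemes}
Call vectors $x_1,\dots,x_C\in\F_p^m$ \emph{$T$-separated} if
\begin{align}
x(S):=\sum_{i\in S}x_i\notin\mathrm{span}\{x_i:i\in\cT\} \label{separated}
\end{align}
for all $|\cT|\le T$ and all nonempty $S\subseteq[C]\setminus\cT$. Given such vectors, draw a uniform invertible $m\times m$ matrix $M$, and give client $i$ the increment $g_i=Mx_i$.

\paragraph{PSU reliability:} By \eqref{separated} with $\cT=\emptyset$, we have $g(S)=Mx(S)\ne0$ for all nonempty $S$.

\paragraph{PSU $T$-privacy:} Let $S$ and $S'$ be nonempty and disjoint from $\cT$. By \eqref{separated}, some invertible matrix $M_0$ fixes $x_i$ for all $i\in\cT$ and maps $x(S)$ to $x(S')$. Since $MM_0$ has the same distribution as $M$, \eqref{samelaw} holds.

\paragraph{Upload cost:} Each client sends at most $m\lceil\log p\rceil$ bits per index. The standard basis of $\F_2^C$ is $T$-separated for every $T$, which gives the second term of \eqref{upper}. The third term follows from Lemma~\ref{lem:vectors} below.

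\subsection{Construction of Separated Vectors}
We use the unique neighbor property of expanders \cite{SS}. A similar argument is used over the reals to recover sparse nonnegative vectors \cite{KDXH}.

\begin{lemma} \label{lem:vectors}
Let $\Delta=\lceil\log(4C/T)\rceil$. There are $T$-separated vectors with $m=32T\Delta$ and $p\le2^\Delta$.
\end{lemma}

\begin{Proof}
Let $s=\lceil C/(32T)\rceil$, and choose a prime $p$ with $s<p\le2s$. Then $p\le4C/T\le2^\Delta$. Take $\Delta$ tables, each with $32T$ buckets of $s$ slots. In each table independently, place the clients in distinct slots uniformly at random. Let $x_i\in\F_p^m$ be the incidence vector of the $\Delta$ buckets that contain client $i$. We claim that, with positive probability,
\begin{align}
\text{every set $E$ of clients with $1\le|E|\le2T$ meets more than $\Delta|E|/2$ buckets} \label{expand}
\end{align}

Let $|E|=n$, and expose the $\Delta n$ placements of its members one at a time. Given the earlier placements, each one falls in a bucket already met by $E$ with probability at most $n/(32T)$. If $E$ violates \eqref{expand}, at least half of the placements do so. This has probability at most
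\begin{align}
2^{\Delta n}\left(\frac{n}{32T}\right)^{\Delta n/2}=\left(\frac{n}{8T}\right)^{\Delta n/2}\le\left(\frac{n}{8T}\,2^{2-\Delta}\right)^n\le\left(\frac{n}{8C}\right)^n
\end{align}
where we used $n/(8T)\le1/4$ and $\Delta\ge2$. There are at most $(\mathrm{e}C/n)^n$ sets of size $n$, and $\sum_{n\ge1}(\mathrm{e}/8)^n<1$. This proves the claim.

Fix tables that satisfy \eqref{expand}. Suppose that $x(S)=\sum_{i\in\cT}\alpha_ix_i$, contrary to \eqref{separated}. In a bucket with no member of $\cT$, the number of members of $S$ is divisible by $p$ and at most $s$, so it is zero. Hence, $S\cup\cT$ meets at most $\Delta T$ buckets. By \eqref{expand}, it has no subset of size $2T$.

Thus, \eqref{expand} applies to $E=S\cup\{i\in\cT:\alpha_i\ne0\}$. The $\Delta|E|$ placements of $E$ lie in more than $\Delta|E|/2$ buckets, so some bucket contains exactly one member of $E$. The assumed linear relation fails in that coordinate, which is a contradiction.
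\end{Proof}

\section{Two Further Converses} \label{sec:further}
\subsection{Additive Schemes}
We prove Theorem~\ref{thm:additive}. Fix an index with group $G$, and let $\tau=\lfloor\min\{T,\lambda-4\}/2\rfloor$. We may assume that $\tau\ge1$. Reliability gives $\Pr[g(S)=0]\le\epsilon$ for nonempty $S$. A coalition $\cP$ can add its masks to the other clients' messages. Thus, for $|\cP|\le T$, privacy gives
\begin{align}
\big(g_{\cP},g(S)\big)\approx_\delta\big(g_{\cP},g_j\big), \quad \forall j\notin\cP,\ \ \forall\,\emptyset\ne S\subseteq[C]\setminus\cP \label{sumlaw}
\end{align}

For fixed increments, let $\mu_{\cP}$ be the distribution of $g(S)$ for a uniform subset $S\subseteq\cP$. Let $\mu_{\cP}^x$ be its translate by $x\in G$, and put $\psi_{\cP}(x)=\TV(\mu_{\cP},\mu_{\cP}^x)$. Note that $\psi_{\cP}(-x)=\psi_{\cP}(x)$. For $j\notin\cP$, the distribution $\mu_{\cP\cup j}$ is the average of $\mu_{\cP}$ and $\mu_{\cP}^{g_j}$, which have equal entropies. Pinsker's inequality gives
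\begin{align}
H(\mu_{\cP\cup j})-H(\mu_{\cP})\ge\frac{\psi_{\cP}(g_j)^2}{2\ln2}
\end{align}
Average this over the keys, a uniform $t$-set $\cP$, and a uniform $j\notin\cP$. The left-hand sides for $t=1,\dots,\tau$ telescope to at most $\log|G|$. Hence, for some $t\in[\tau]$,
\begin{align}
\E\,\psi_{\cP}(g_j)\le\xi, \qquad \text{where } \xi=\sqrt{2\ln2\cdot\log|G|/\tau} \label{shift}
\end{align}

Let $\cP,\cP'$ be uniform disjoint $t$-sets, and let $S\subseteq\cP$ and $S'\subseteq\cP'$ be independent uniform subsets. The quantity $\psi_{\cP}(x)$ is a function of $(g_{\cP},x)$ with values in $[0,1]$, and $\psi_{\cP}(0)=0$. Thus, \eqref{sumlaw} and \eqref{shift} give $\E\,\psi_{\cP}(-g(S'))\le\xi+\delta$.

For fixed increments and fixed $\cP,\cP'$, let $\rho$ be the distribution of $g(S)-g(S')$, and let $\nu$ be the distribution of $-g(S')$. By convexity, $\E\,\TV(\mu_{\cP},\rho)\le\xi+\delta$. Exchanging $\cP$ with $\cP'$ and negating gives $\E\,\TV(\nu,\rho)\le\xi+\delta$. Therefore,
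\begin{align}
\E\,\TV(\mu_{\cP},\nu)\le2(\xi+\delta) \label{close}
\end{align}

On the other hand, with probability at least $1-4^\tau\epsilon\ge15/16$, no nonempty subset of $\cP\cup\cP'$ has increments summing to zero. In that case, the supports of $\mu_{\cP}$ and $\nu$ share only the point $0$, which has mass $2^{-t}\le1/2$. The left-hand side of \eqref{close} is thus at least $15/32$. Hence, $\xi\ge15/64-1/100$, which gives $\log|G|\ge\tau/28$.

\subsection{Any Number of Indices}
We prove Theorem~\ref{thm:allK}. As in \cite{DPP}, we use the freedom to choose a different input distribution at each step. Fix any client $\star$, and number $T+1$ other clients $1,\dots,T+1$. For $0\le t\le T+1$ and $\Lambda\subseteq[K]$, put
\begin{align}
V_t=\big(Z_0,Z_{[t]},(A_i(\emptyset))_{i\notin[t]\cup\{\star\}}\big), \qquad \phi_t(\Lambda)=H\big(A_\star(\Lambda)\mid V_t\big)
\end{align}

Let $t\le T$. Let $X$ contain each element of $\Lambda$ independently with probability $\theta$, independently of the keys. Let $V_t'$ be $V_t$ with $A_{t+1}(\Lambda)$ in place of $A_{t+1}(\emptyset)$. By perfect privacy against $[t]$, the pairs $(A_\star(\Lambda),V_t)$ and $(A_\star(X),V_t')$ have the same distribution. Moreover, $V_t'$ is a function of $V_{t+1}$. Hence,
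\begin{align}
\phi_t(\Lambda)&\ge H\big(A_\star(X)\mid V_{t+1}\big) \notag\\
&=I\big(X;A_\star(X)\mid V_{t+1}\big)+\E\,\phi_{t+1}(X) \notag\\
&\ge|\Lambda|\big(h(\theta)-h(\epsilon)\big)+\E\,\phi_{t+1}(X) \label{recursion}
\end{align}
The last step is Fano's inequality, because $A_\star(X)$ and $V_{t+1}$ determine an execution whose union is $X$.

We show by induction on $n=1,\dots,T+2$ that, for all $\Lambda$,
\begin{align}
\phi_{T+2-n}(\Lambda)\ge|\Lambda|\big(\log n-(n-1)h(\epsilon)\big)
\end{align}
For $n=1$, the right-hand side is zero. The step from $n$ to $n+1$ is \eqref{recursion} with $\theta=n/(n+1)$, since $\E|X|=\theta|\Lambda|$ and $h(\theta)+\theta\log n=\log(n+1)$. Taking $n=T+2$ and $\Lambda=[K]$ gives the claimed lower bound on $H(A_\star([K]))$ for every client $\star$.

\section{Conclusion and Discussion}
We showed that, unlike secure summation, one-round PSU pays for collusion resistance in upload. When $T\gg K\lambda^2$ and the error and leakage vanish, no scheme improves asymptotically on sending a masked $\lambda$-bit string for each index. With zero error and one index, the cost per client grows at least as $\sqrt T$. Thus, the logarithmic cost of the common multiplier scheme cannot be kept against a constant fraction of colluders. Among additive schemes, we determined the cost up to logarithmic factors.

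The following questions remain open: 1) For $K=1$, zero error and $T=\Omega(C)$, the optimal cost lies between order $\sqrt C$ and $C$. Theorem~\ref{thm:additive} suggests the upper end, but we have not proved this for unrestricted schemes. 2) For $K\to\infty$ with perfect security, our bounds per index are $\log(T+2)$ and $O(T\log^2(4C/T))$. Can coding across indices beat the additive schemes? 3) Does Corollary~\ref{cor:exact} hold as soon as $T\gg\lambda$? 4) How much upload can a second round, or two databases that do not collude with each other, save in the presence of colluding clients?

\end{document}
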